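\documentclass[aps,pra,reprint,amsmath,amssymb,nofootinbib]{revtex4-1}

\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\begin{document}

\title{Lower bound for the entropy production rate of nonlinear kinetic equations\\ from the spectral gap of a few particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the spectral gap of a linear $N$-particle master equation controls the entropy production rate of the corresponding nonlinear kinetic equation, arbitrarily far from equilibrium. For binary collisions of bounded rate, it suffices that the gap exceed the norm of the pair operator for a single $N\geq3$. The entropy production rate of every state is then at least an explicit constant times its squared Hellinger distance to the set of equilibria. The constant does not otherwise depend on the state space, and the threshold on the gap is optimal. We apply this to the three-dimensional Boltzmann equation with kernel $|v-v_*|^\gamma$, $0\leq\gamma\leq1$, which includes hard spheres. For every density with finite collision rate, the entropy production per collision is at least a universal constant times $(1-\alpha)$ times the R\'enyi divergence of order $\alpha<1$ to the set of Maxwellians. The case $\alpha=1$, without the factor $1-\alpha$, is Cercignani's conjecture, which is known to be false. In the same setting, the weight of the collision graph is at least a universal constant times the total variation distance to the Maxwellians.
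\end{abstract}
\maketitle

{\bf \emph{Introduction -}}
The second law says that the entropy production rate $\overline{\pi}$ is non-negative. A theory of relaxation needs more, namely that $\overline{\pi}$ cannot be small unless the system is close to equilibrium.

In Schnakenberg's description \cite{Schnakenberg}, $\overline{\pi}=zD(P|P')$. Here $z$ is the total rate of transitions, $P$ is their distribution, $P'$ is the image of $P$ under the involution that reverses a transition, and $D$ is the Kullback-Leibler divergence. Salazar \cite{Salazar} proved that, for any involution,
\begin{equation}
\label{salazar}
D(P|P')\geq 2w\tanh^{-1}w,
\end{equation}
where $w=\frac12\sum_s|P(s)-P'(s)|$ is the weight of the graph of transitions. Both sides of (\ref{salazar}) measure how much the currents violate detailed balance. Neither says how far the \emph{state} is from equilibrium. For a reversible linear master equation, the spectral gap of the Markov graph supplies that step.

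However, (\ref{salazar}) does not require linear dynamics. It applies equally to the involution that exchanges the incoming and outgoing states of a binary collision, as in a dilute gas or a bimolecular reaction network. There the equilibria form a curved and often noncompact set, and the missing step is an old problem \cite{DMV,RSW}.

For the Boltzmann equation, Cercignani \cite{Cercignani} conjectured that $\overline{\pi}$ dominates the relative entropy to the Maxwellian. This fails for hard spheres and for Maxwell molecules with cutoff \cite{BC}. Desvillettes \cite{Desvillettes} bounded an $L^1$-type distance to the Maxwellians, for densities with a pointwise lower bound. Carlen and Carvalho \cite{CC} obtained a nonlinear bound on the relative entropy. Toscani and Villani \cite{TV,Villani} reached any power $1+\varepsilon$ of it, under assumptions on moments, smoothness and positivity. See \cite{DMV} for a review and \cite{Strong} for recent work on the relative entropy version.

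Kac \cite{Kac} proposed a different route: study the linear master equation of $N$ colliding particles, and transfer its spectral gap to the nonlinear equation. The gaps have since been computed \cite{Janvresse,CCL,Maslen,CGL,Caputo}. They control the linearized equation. The transfer to states far from equilibrium has been regarded as blocked, because the $L^2$ norm does not tensorize well \cite[Sec.~2.8]{DMV}. The established substitute is an $N$-particle entropy inequality that is uniform in $N$ \cite{CS,Exchange,Monmarche}. This is a much stronger input, and it is false already for Kac's own model \cite{GWX}.

In this letter, we show that the gap is enough. Consider collisions of bounded rate whose pair operator has norm $q$. If the $N$-particle operator has a gap $g_N>q$ for one $N\geq3$, then every state $f$ satisfies
\begin{equation}
\label{intro1}
\overline{\pi}\geq\frac{8(g_N-q)}{(N-2)(N+1)}\,\sin^2\theta(f),
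\end{equation}
where $\theta(f)$ is the Hellinger angle between $f$ and the set of equilibria. For the Boltzmann equation with hard spheres we then prove
\begin{equation}
\label{intro2}
\overline{\pi}/z\geq c\,(1-\alpha)\inf_M R_\alpha(f|M),\qquad w\geq c\,\Delta(f).
\end{equation}
Here $M$ runs over the Maxwellians, $R_\alpha$ is the R\'enyi divergence of order $\alpha\in(0,1)$, $\Delta$ is the total variation distance to the Maxwellians, and $c>0$ is universal. The only assumption on $f$ is $z<\infty$.

We first set up the formalism and prove (\ref{intro1}). We then apply it to reaction networks, energy exchange models, Maxwell molecules and hard spheres. The additional arguments for (\ref{intro2}) are in the Appendix.

{\bf \emph{Formalism -}}
Let $(X,\mu)$ and $(S,\kappa)$ be $\sigma$-finite measure spaces of one-particle states and of collisions. A collision $s\in S$ has an incoming pair $(x,y)\in X^2$ and a rate $W(s)\geq0$, both measurable in $s$. Its reverse is $m(s)$, where $m$ is an involution that preserves $\kappa$. A prime denotes composition with $m$, so $(x',y')$ is the outgoing pair.

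A state is a probability density $f$ on $X$. Its flux is $F(s)=W(s)f(x)f(y)$, and the kinetic equation reads
\begin{equation}
\label{kinetic}
\frac{d}{dt}\int\phi f\,d\mu=\int F\,[\phi(x')+\phi(y')-\phi(x)-\phi(y)]\,d\kappa.
\end{equation}
With $z=\int F\,d\kappa$ and $P=F/z$, the entropy production rate and the weight are given by
\begin{align}
\overline{\pi}&=\frac12\int(F-F')\ln\frac{F}{F'}\,d\kappa=zD(P|P'),\\
zw&=\frac12\int|F-F'|\,d\kappa.
\end{align}
Let $\mathcal M$ be the set of equilibria, the states with $F=F'$ almost everywhere. Define
\begin{align}
\theta(f)&:=\inf_{M\in\mathcal M}\arccos\int\sqrt{fM}\,d\mu,\\
\Delta(f)&:=\inf_{M\in\mathcal M}\frac12\int|f-M|\,d\mu,
\end{align}
with $\theta=\pi/2$ and $\Delta=1$ if $\mathcal M$ is empty. The Cauchy-Schwarz inequality gives $\Delta\leq\sin\theta$.

We say that the rate is \emph{bounded} if there is a constant $C$ with $\int W\,G(x,y)\,d\kappa\leq C\int G\,d\mu^{\otimes2}$ for all $G\geq0$. In that case
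\begin{equation}
\label{Qdef}
\langle\Psi,Q\Psi\rangle:=\frac12\int\big[\sqrt W\,\Psi(x,y)-\sqrt{W'}\,\Psi(x',y')\big]^2d\kappa
\end{equation}
defines a bounded operator $Q\geq0$ on the real space $L^2(X^2)$. We call it the pair operator and set $q:=\|Q\|$. The particles are identical, so we assume that $Q$ commutes with the exchange of the two arguments of $\Psi$.

Let $Q_{ij}$ act on the variables $i,j$ in $L^2(X^N)$, and put
\begin{equation}
H_N:=\sum_{1\leq i<j\leq N}Q_{ij}.
\end{equation}
When $W=W'$, this is the Laplacian of the Markov graph of $N$ colliding particles, and $-(2/N)H_N$ is Kac's generator for (\ref{kinetic}). The theorem below does not require $W=W'$. We call a number $g_N>0$ a \emph{gap} if the spectrum of $H_N$, restricted to symmetric functions, does not meet $(0,g_N)$. The kernel of $H_N$ may be large, as it is when there are conservation laws.

Finally, let
\begin{equation}
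E(f):=\frac12\int(\sqrt F-\sqrt{F'})^2d\kappa.
\end{equation}
For $a,b\geq0$ one has $(a-b)\ln(a/b)\geq4(\sqrt a-\sqrt b)^2$ and $|a-b|\geq(\sqrt a-\sqrt b)^2$. Hence, whether or not the rate is bounded,
\begin{equation}
\label{piE}
\overline{\pi}\geq4E,\qquad zw\geq E.
\end{equation}

{\bf \emph{Theorem 1 -}}
\emph{Consider binary collisions of identical particles with bounded rate. Suppose that $H_N$ has a gap $g_N>q$ for some $N\geq3$. Then every state $f$ satisfies
\begin{equation}
\label{theorem}
E(f)\geq\frac{2(g_N-q)}{(N-2)(N+1)}\,\sin^2\min\Big\{\sqrt{N+1}\,\theta(f),\frac\pi2\Big\}.
\end{equation}
In particular, (\ref{intro1}) holds.}

\emph{Proof -}
We use the gap to bound the gradient of $E$ from below, and then follow the gradient to an equilibrium.

For a real $\psi\in L^2(X)$, define
\begin{equation}
\chi:=Q(\psi\otimes\psi),\qquad u(x):=\int\chi(x,y)\psi(y)\,d\mu(y).
\end{equation}
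The function $\chi$ is symmetric. Put
\begin{equation}
e(\psi):=\langle\psi\otimes\psi,\chi\rangle=\langle\psi,u\rangle,\qquad \xi(\psi):=u-e\,\psi.
\end{equation}
Then $e(\sqrt f)=E(f)$, and the gradient of $e$ is $4u$. If $\|\psi\|=1$, then $\xi\perp\psi$ and $\|u\|^2=\|\xi\|^2+e^2$.

Take $\|\psi\|=1$ and $\Psi=\psi^{\otimes N}$. Two pairs of particles are equal, share one particle, or are disjoint. In these three cases,
\begin{align}
\langle Q_{12}\Psi,Q_{12}\Psi\rangle&=\|\chi\|^2\leq q\,e,\nonumber\\
\langle Q_{12}\Psi,Q_{13}\Psi\rangle&=\|u\|^2,\label{three}\\
\langle Q_{12}\Psi,Q_{34}\Psi\rangle&=e^2.\nonumber
\end{align}
The first line uses $Q^2\leq qQ$. The second is the integral of $\chi(x_1,x_2)\psi(x_3)\,\chi(x_1,x_3)\psi(x_2)$, taken first over $x_2$ and $x_3$.

By the spectral theorem, $\|H_N\Psi\|^2\geq g_N\langle\Psi,H_N\Psi\rangle$. Each pair shares one particle with $2(N-2)$ pairs and is disjoint from $\binom{N-2}{2}$ pairs. Dividing by $\binom N2$, we get
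\begin{equation}
q\,e+2(N-2)(\|\xi\|^2+e^2)+\binom{N-2}{2}e^2\geq g_N\,e.
\end{equation}
Therefore, on the whole unit sphere,
\begin{equation}
\label{PL}
\|\xi\|^2\geq a\,e-b\,e^2,\quad a:=\frac{g_N-q}{2(N-2)},\quad b:=\frac{N+1}{4}.
\end{equation}

The prefactor in (\ref{theorem}) equals $a/b$, so we may assume $0<E:=E(f)<a/b$. (If $E=0$, then $f\in\mathcal M$.) Solve
\begin{equation}
\label{flow}
\dot\psi_t=-\xi(\psi_t),\qquad\psi_0=\sqrt f.
\end{equation}
The right side is a bounded polynomial map of $L^2(X)$, so it is Lipschitz on bounded sets. Since $\frac{d}{dt}\|\psi\|^2=2e\,(\|\psi\|^2-1)$, the solution stays on the unit sphere and exists for all $t\geq0$. Along it, by (\ref{PL}),
\begin{equation}
\dot e=-4\|\xi\|^2\leq-4(a-bE)\,e,
\end{equation}
so $e$ decreases to zero. Also $\xi=0$ wherever $e=0$, because then $\chi=0$. Using (\ref{PL}) again, the length of the path is
\begin{align}
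\ell=\int_0^\infty\|\xi\|\,dt&\leq\int_0^{E}\frac{de}{4\sqrt{ae-be^2}}\nonumber\\
&=\frac{\arcsin\sqrt{bE/a}}{\sqrt{N+1}}.\label{length}
\end{align}
Thus $\psi_t$ converges in $L^2(X)$ to a unit vector $\varphi$ with $e(\varphi)=0$. By (\ref{Qdef}), $e(|\varphi|)\leq e(\varphi)$, so $M=\varphi^2$ is an equilibrium.

The angle between the endpoints of a path on the sphere is at most its length, so $\int\sqrt{fM}\,d\mu\geq\langle\psi_0,\varphi\rangle\geq\cos\ell$. Hence $\theta(f)\leq\ell$, and (\ref{length}) gives (\ref{theorem}). Inequality (\ref{intro1}) follows from (\ref{piE}), because the minimum in (\ref{theorem}) lies between $\theta$ and $\pi/2$. $\square$

{\bf \emph{Remarks -}}
The $L^2$ norm of $f^{\otimes N}$ relative to an equilibrium grows exponentially with $N$, which is the usual obstruction to Kac's route. The vector $(\sqrt f)^{\otimes N}$ has norm one for every $N$. We also never evolve the $N$-particle system, and the flow (\ref{flow}) is not the kinetic equation.

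Two ingredients are borrowed. Expanding $H^2\geq gH$ over pairs is the method of Knabe \cite{Knabe} and Caputo \cite{Caputo}, who use it to deduce gaps of large systems from those of small ones. The length estimate is that of \L ojasiewicz \cite{Loj}. What joins them is the second line of (\ref{three}): on product states, the overlap term is the squared gradient of the nonlinear functional, up to a factor. Inequalities like (\ref{theorem}) were known for particular operators $Q$, such as the product test of quantum information \cite{HM} and, with a nonexplicit constant, the two-dimensional Strichartz deficit \cite{GN}.

Kac's conjecture for a model is the statement that $g_N=\lambda N$ is a gap for all $N\geq3$, for some $\lambda>0$, which we may take $\leq q$. Choose $N=\max\{3,\lceil2q/\lambda\rceil\}\leq3q/\lambda$. Then $g_N-q\geq\lambda N/2$, and (\ref{intro1}) gives
\begin{equation}
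\label{kacglobal}
\overline{\pi}\geq\frac{4\lambda^2}{3q}\,\sin^2\theta(f)\quad\text{for all }f.
\end{equation}
Letting first $\theta\to0$ and then $N\to\infty$ in (\ref{theorem}) gives
\begin{equation}
\label{kaclocal}
\liminf_{\theta(f)\to0}\ \overline{\pi}/\theta(f)^2\geq8\lambda.
\end{equation}
No control of $f$ other than $\theta(f)\to0$ is needed in this limit.

The threshold $g_N>q$ is optimal. Take the reaction $2A\rightleftharpoons2B$ with unit rates and an inert species $C$. Let $\epsilon_\pm=(\delta_A\pm\delta_B)/\sqrt2$. Then $Q$ is twice the projection on $\epsilon_+\otimes\epsilon_-+\epsilon_-\otimes\epsilon_+$, so $q=2$. On symmetric functions, $H_N=2n_+n_-$, where $n_\pm$ counts the particles in the mode $\epsilon_\pm$. Thus $g_N=q$ is a gap for every $N$. Yet the state $(f_A,f_B,f_C)=(4t,t,1-5t)$ has $\overline{\pi}=15t^2\ln16$ and $\sin^2\theta\geq\langle\sqrt f,\epsilon_-\rangle^2=t/2$. No bound $\overline{\pi}\geq c\sin^2\theta$ holds.

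{\bf \emph{Application I: reaction networks -}}
Let $X$ be a finite set of species with counting measure, and let $S=X^4$ list the reactions $i+j\to k+l$, with rates $W_{ij\to kl}=W_{ji\to lk}$. The hypothesis of Theorem 1 is then a statement about the eigenvalues of one finite matrix. It can be checked without knowing the equilibria or the conservation laws.

If $W=W'$, we have the symmetric quadratic dynamical systems of \cite{RSW}, in continuous time. Along a positive solution of (\ref{kinetic}), $\overline{\pi}$ is the derivative of the Shannon entropy, so $\int_0^\infty\overline{\pi}\,dt\leq\ln|X|$. If $g_N>q$, the total time that the solution spends with $\Delta(f_t)\geq\delta$ is therefore at most
\begin{equation}
\frac{(N-2)(N+1)}{8(g_N-q)}\,\frac{\ln|X|}{\delta^2}.
\end{equation}
Under Kac's conjecture, (\ref{kacglobal}) gives the bound $3q\ln|X|/(4\lambda^2\delta^2)$. As for a reversible Markov chain, the time is polynomial in the inverse gap and logarithmic in the number of states.

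{\bf \emph{Application II: energy exchange -}}
In Kac's model, $X=\mathbb R$ and a collision rotates $(x,y)$ by a uniform angle. In the uniform reshuffling model, $X=\mathbb R_+$ and a collision splits $x+y$ uniformly. In both, $\mu$ is Lebesgue measure, $W=1$ and $Q$ is an orthogonal projection, so $q=1$. On every energy shell the gap of $H_N$ is $(N+2)/4$ for the first model and $(N+1)/3$ for the second \cite[Eqs.~(1.3) and (2.7)]{Caputo}. Three particles suffice, and Theorem 1 gives
\begin{equation}
\overline{\pi}\geq k\,\sin^2\min\{2\theta(f),\pi/2\},
\end{equation}
with $k=1/2$ and $k=2/3$, respectively. This holds even for densities of infinite energy or entropy.

{\bf \emph{Application III: Maxwell molecules -}}
Let $X=\mathbb R^3$ and $S=\mathbb R^3\times\mathbb R^3\times\mathbb S^2$, with $d\kappa=dv\,dv_*\,dn$ and $dn$ the uniform probability measure. With $r=|v-v_*|$, the outgoing velocities are
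\begin{equation}
v'=\frac{v+v_*}{2}+\frac{r}{2}n,\qquad v_*'=\frac{v+v_*}{2}-\frac{r}{2}n,
\end{equation}
and $m(v,v_*,n)=(v',v_*',(v-v_*)/r)$. We write $f_*=f(v_*)$, $f'=f(v')$ and $f_*'=f(v_*')$. Equation (\ref{kinetic}) is the homogeneous Boltzmann equation with kernel $2W$.

Take $W=1$. Then $Q=1-\Pi$, where $\Pi$ averages over the direction of $v-v_*$, so $q=1$.

The equilibria are the Maxwellians, with no assumption on moments. Indeed, $M\in\mathcal M$ means that $M\otimes M$ is invariant under all rotations of $v-v_*$ at fixed $v+v_*$. This property survives convolution of $M$ with an isotropic Gaussian. The logarithm of the convolution is a smooth collision invariant, hence a combination of $1,v,|v|^2$ \cite[Sec.~3.1]{CIP}. Taking Fourier transforms shows that $M$ is a Maxwellian.

We use the following result of Carlen, Geronimo and Loss \cite[Theorem~1.1 and Eq.~(2.5)]{CGL}. For $N\geq3$, on the sphere $\{\sum v_i=0,\ \sum|v_i|^2=1\}$ with its uniform measure, the operator $N\binom N2^{-1}H_N$ has spectral gap $\frac23N/(N-1)$. Lebesgue measure on $\mathbb R^{3N}$ is a mixture of uniform measures on translates and dilates of this sphere, and $H_N$ acts on each of them separately. So $g_N=N/3$ is a gap.

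Three particles are exactly at the threshold, but five particles give
\begin{equation}
\label{maxwell}
E(f)\geq\frac{2}{27}\sin^2\theta(f),\qquad\overline{\pi}\geq\frac{8}{27}\,\Delta(f)^2,
\end{equation}
for every probability density on $\mathbb R^3$.

Near equilibrium, (\ref{kaclocal}) gives $\liminf\overline{\pi}/\theta^2\geq8/3$, and this constant is optimal. To see this, let $M$ be the standard Maxwellian and $f=M(1+\varepsilon h)$, with $h$ bounded and orthogonal to $1,v,|v|^2$ in $L^2(M)$. To leading order,
\begin{align}
\overline{\pi}&=\frac{\varepsilon^2}{2}\int MM_*(h+h_*-h'-h_*')^2d\kappa,\nonumber\\
\theta^2&=\frac{\varepsilon^2}{4}\int Mh^2\,dv.
\end{align}
For the heat flux mode $h=v_1(|v|^2-5)$ these expressions equal $\frac{20}{3}\varepsilon^2$ and $\frac52\varepsilon^2$, with ratio $8/3$. Bounded functions $h$ approximate this mode in $L^2(M)$.

{\bf \emph{Application IV: hard spheres -}}
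Keep the same collisions and take $W=r^\gamma$ with $0\leq\gamma\leq1$. The case $\gamma=1$ describes hard spheres. The equilibria are again the Maxwellians. For $0<\alpha<1$, the R\'enyi divergence is
\begin{equation}
R_\alpha(f|M):=\frac{1}{\alpha-1}\ln\int f^\alpha M^{1-\alpha}dv.
\end{equation}
Unlike $\theta$ and $\Delta$, it is unbounded.

{\bf \emph{Theorem 2 -}}
\emph{There is a universal constant $c>0$ with the following property. Let $W=|v-v_*|^\gamma$ with $0\leq\gamma\leq1$, and let $f$ be a probability density on $\mathbb R^3$ with $z<\infty$. Then, for all $0<\alpha<1$,
\begin{align}
\overline{\pi}&\geq c\,(1-\alpha)\,z\inf_{M\in\mathcal M}R_\alpha(f|M),\label{renyi}\\
w&\geq c\,\Delta(f).\label{weight}
\end{align}}

The proof, given in the Appendix, starts from (\ref{maxwell}). It is constructive for (\ref{renyi}), while the constant in (\ref{weight}) comes from a compactness argument.

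The range $\alpha<1$ cannot be enlarged. At $\alpha=1$, the infimum is the relative entropy to the Maxwellian with the same momentum and energy as $f$. The examples of Bobylev and Cercignani \cite{BC} show that $\overline{\pi}/z$ does not dominate any positive multiple of it. So Cercignani's inequality holds at every R\'enyi order below one, and fails at the endpoint.

Inequality (\ref{weight}) gives the weight in (\ref{salazar}) a direct meaning for a gas. For $\gamma=0$, the triangle inequality also gives $w\leq4\Delta$. The weight of the collision graph is then the distance to equilibrium, up to universal constants.

{\bf \emph{Discussion and Conclusions -}}
Writing entropy production in terms of an involution turns its Hellinger part into a quadratic form in $\sqrt f\otimes\sqrt f$. For binary collisions, a bound on this form at all states follows from one linear spectral problem, provided the rate is bounded and the gap exceeds $q$. Every proof of Kac's conjecture for such a model therefore yields a nonlinear entropy production inequality, with no a priori estimates. To our knowledge, no general implication of this kind was known.

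Our distances are measured to the set of all equilibria, not to the equilibrium selected by the conservation laws. This is why no tail condition is needed: a few fast particles can carry much of the energy while producing little entropy. For the same reason, the results do not by themselves give exponential convergence to the final equilibrium.

Two questions remain open. One is the best global constant in (\ref{renyi}). The other is whether the linear bound (\ref{weight}) follows from a gap in general, since Theorem 1 only gives $zw\geq c\Delta^2$.

{\bf \emph{Appendix -}}
We prove Theorem 2. The letters $c$ and $C$ denote positive universal constants, and $D:=\overline{\pi}/z=D(P|P')=D(P'|P)$. We may assume $D<\infty$ when proving (\ref{renyi}). We write $f(U)=\int_Uf$.

The function $\alpha\mapsto-\ln\int f^\alpha M^{1-\alpha}$ is concave and non-negative on $(0,1)$. It is therefore at most twice its value at $1/2$, that is, $(1-\alpha)R_\alpha\leq R_{1/2}$. So it suffices to prove (\ref{renyi}) for $\alpha=1/2$.

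\emph{Normalization.}
The quantities $D$, $w$, $\theta$, $\Delta$ and $\inf_MR_{1/2}$ are unchanged by translations and dilations of $f$. The largest mass of a ball of given radius is attained and is continuous in the radius. We may thus assume that the unit ball $\mathbb B$ about the origin has mass $1/2$, and that no unit ball has more.

Put $\nu(v)=\int r^\gamma f_*\,dv_*$, and let $\nu_1(v)$ be the same integral over $r\geq1$. Since $\gamma\leq1$, the triangle inequality gives $z\leq2\nu(v)$ for every $v$. The normalization gives $\nu-\nu_1\leq1/2\leq\nu_1$. Hence
\begin{equation}
\label{nu}
\nu\geq z/2,\qquad\nu_1\geq z/4,\qquad z\geq1/2.
\end{equation}

Under $P$, given $v$ and $v_*$, the velocity $v'$ is uniform on a sphere of radius $r/2$. The part of any sphere inside a ball $U$ of radius $\delta$ has area at most $4\pi\delta^2$, by monotonicity of surface area for convex bodies. So, for every $\rho>0$,
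\begin{equation}
\label{cap}
P'(v\in U,\ r\geq\rho)=P(v'\in U,\ r\geq\rho)\leq4\delta^2/\rho^2.
\end{equation}

\emph{Step 1: a small weight forces $f$ near a Maxwellian.}
Suppose $0<w\leq1/16$. (If $w=0$, then $f\in\mathcal M$.) By (\ref{nu}), $P(v\in\mathbb B)\geq1/4$. By (\ref{cap}), $P(v\in\mathbb B,\,r\geq8)\leq w+1/16\leq1/8$. Since $P(v\in\mathbb B,\,r<8)\leq4/z$, we obtain $z\leq32$.

For any ball $U$ of radius $\delta$, (\ref{nu}) and (\ref{cap}) give
\begin{equation}
f(U)/4\leq P(v\in U,\ r\geq1)\leq w+4\delta^2.
\end{equation}
So the pairs with $r<\delta$ have $f\otimes f$-mass at most $4w+16\delta^2$.

Let $w_0$ and $E_0$ be the weight and the functional $E$ of $f$ for the kernel $W=1$. Splitting at $r=\delta:=w^{1/3}$ gives
\begin{equation}
E_0\leq w_0\leq4w+16\delta^2+zw/\delta\leq52\,w^{2/3}.
\end{equation}
By (\ref{maxwell}),
\begin{equation}
\label{close}
\Delta^2\leq\sin^2\theta\leq702\,w^{2/3}.
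\end{equation}

Suppose further that a Maxwellian $M$ is within total variation $1/10$ of $f$. Then no unit ball has $M$-mass above $3/5$, so the temperature of $M$ is at least $c$. After the translation and dilation that make $M$ standard, we therefore still have $z\leq C$. We call these coordinates \emph{standard units}.

\emph{Step 2: proof of (\ref{renyi}) for small weight.}
The use of square roots near a given Maxwellian is familiar from hydrodynamic limits \cite{GSR}. Let $d=\inf_M\|\sqrt f-\sqrt M\|_2$, so that $d^2=2-2\cos\theta\leq2\sin^2\theta$. By (\ref{close}), there is a universal $\eta\in(0,1/16]$ such that $w\leq\eta$ implies $d\leq1/64$.

Assume $w\leq\eta$ and $d>0$. Choose $M$ with $\|\sqrt f-\sqrt M\|_2\leq2d$. Its total variation distance to $f$ is at most $2d$, so we can pass to standard units. Write $\psi=\sqrt f$, $\varphi=\sqrt M$ and $h=\psi-\varphi$.

Let $Q=1-\Pi$ be the projection of Application III, and let $\chi=Q(\psi\otimes\psi)$. The operator $Q$ commutes with functions of $r$. Hence $E_0=\|\chi\|^2$ and $E=\|r^{\gamma/2}\chi\|^2$. By (\ref{maxwell}), $\|\chi\|^2\geq d^2/27$.

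Since $Q(\varphi\otimes\varphi)=0$,
\begin{equation}
\chi=Q(h\otimes\varphi+\varphi\otimes h+h\otimes h).
\end{equation}
A ball of radius $\delta$ has $M$-mass at most $\delta^3$. For $\delta=1/16$ we get
\begin{equation}
\|1_{r<\delta}\,\chi\|\leq2\delta^{3/2}\|h\|+\|h\|^2\leq d/8.
\end{equation}
Therefore $E\geq\frac1{16}\big(\frac1{27}-\frac1{64}\big)d^2$. As $z\leq C$, (\ref{piE}) gives $D\geq cd^2$. Finally,
\begin{equation}
\inf_MR_{1/2}(f|M)=-2\ln(1-d^2/2)\leq2d^2,
\end{equation}
which proves (\ref{renyi}) when $w\leq\eta$.

\emph{Step 3: proof of (\ref{renyi}) for large weight.}
We show that, for every $f$,
\begin{equation}
\label{far}
\inf_MR_{1/2}(f|M)\leq C(1+D).
\end{equation}
This suffices, because $w>\eta$ implies $D\geq2\eta^2$ by (\ref{salazar}) or by Pinsker's inequality. The idea is that two successive collisions spread out any distribution, as in \cite{Abrahamsson}, and that finite $D$ forces $f$ to dominate a part of the result.

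We first need a geometric estimate. Fix $v_*=y$, and let $v$ be uniform on a sphere of radius $a$. Then the density of $v'$ at the point $x$ is at most
\begin{equation}
\label{two}
\frac{1}{2\pi a\,|x-y|^2}.
\end{equation}
Indeed, given $v$, the point $v'$ is uniform on the sphere with diameter $[y,v]$. So $v'=y+t\omega$ with $t=(v-y)\cdot\omega>0$, where $\omega\in\mathbb S^2$ has density $t/(\pi|v-y|)\leq1/\pi$ with respect to surface area. For fixed $\omega$, the variable $(v-y)\cdot\omega$ is uniform on an interval of length $2a$. The law of $v'$ is thus at most $dt\,d\omega/(2\pi a)$, which is (\ref{two}).

Return to the original normalization and set $L=e^{64(1+D)}$. For any event $A$, the data processing inequality gives $D\geq-P(A)\ln P'(A)-\ln2$. Hence
\begin{equation}
\label{rare}
P'(A)\leq1/L\ \Longrightarrow\ P(A)\leq1/64,
\end{equation}
and the same holds with $P$ and $P'$ exchanged.

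Let $\hat p_0$ and $\hat p_1$ be the densities of $v$ under the restrictions of $P$ and $P'$ to $\{r\geq1\}$. By (\ref{nu}), $\hat p_0=f\nu_1/z\geq f/4$. The density $\hat p_1$ is a mixture, of total mass at most one, of uniform laws on spheres of radius at least $1/2$.

The event $\{r\geq1,\ \hat p_0(v)>L\hat p_1(v)\}$ has $P'$-probability at most $1/L$. By (\ref{rare}), the set $\{\hat p_0>L\hat p_1\}$ has $f$-mass at most $1/16$. So $U:=\mathbb B\cap\{\hat p_0\leq L\hat p_1\}$ satisfies
\begin{equation}
\label{U}
f(U)\geq7/16,\qquad f1_U\leq4L\,\hat p_1.
\end{equation}

Let $\rho=2\sqrt L$. By (\ref{cap}) and (\ref{rare}), $P(v\in\mathbb B,\,r\geq\rho)\leq1/64$. With (\ref{nu}), the event $A=\{v\in U,\ r<\rho\}$ has $P(A)\geq7/32-1/64=13/64$.

Let $k$ be the density of $v'$ under the restriction of $P$ to $A$. It has mass at least $13/64$ and vanishes for $|x|>\rho+1$. On $A$ we have $r^\gamma/z\leq2\rho$, so (\ref{U}) and (\ref{two}) give
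\begin{equation}
k(x)\leq\frac{8\rho L}{\pi}\int\frac{f(y)}{|x-y|^2}\,dy.
\end{equation}
For every $y$, $\int_{|x|\leq\rho+1}|x-y|^{-5/2}dx\leq8\pi\sqrt{\rho+1}$. Minkowski's inequality then gives $\int k^{5/4}\leq L^C$.

Now let $p_0=f\nu/z$ and $p_1$ be the densities of $v$ under $P$ and $P'$. Then $k\leq p_1$. The event $\{p_1(v)>Lp_0(v)\}$ has $P$-probability at most $1/L$, hence $P'$-probability at most $1/64$. So $\tilde k:=k\,1_{\{p_1\leq Lp_0\}}$ has mass at least $3/16$, and $\tilde k\leq Lf\nu/z$.

Since $\int_{\mathbb B}f\nu\leq z$, some $v_0\in\mathbb B$ has $\nu(v_0)\leq2z$. Using $\nu(x)\leq\nu(v_0)+|x-v_0|^\gamma$, we find $\nu/z\leq2\rho+6$ for $|x|\leq\rho+1$. Thus $\tilde k\leq L^Cf$. By H\"older's inequality,
\begin{equation}
\frac{3}{16}\leq\int\tilde k\leq\Big(\int\tilde k^{1/2}\Big)^{1/3}\Big(\int\tilde k^{5/4}\Big)^{2/3}.
\end{equation}
It follows that $\int_{|x|\leq\rho+1}\sqrt f\geq L^{-C}$. The centered Maxwellian $M$ of temperature $\rho^2$ is at least $c\rho^{-3}$ on this ball. So $\int\sqrt{fM}\geq L^{-C}$, which is (\ref{far}).

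\emph{Step 4: proof of (\ref{weight}).}
Since $\Delta\leq1$, we may assume that $w$ is below a small universal constant. Then $\Delta$ is small by (\ref{close}), and we may assume $\Delta>0$. Choose a Maxwellian $M$ such that $h=f-M$ has $\|h\|_1\leq4\Delta$, and pass to standard units.

Let $\mathcal N$ be the span of $M$, $v_iM$ and $|v|^2M$. We claim that
\begin{equation}
\label{transverse}
\operatorname{dist}_{L^1}(h,\mathcal N)\geq\Delta/2.
\end{equation}
Otherwise, take $j\in\mathcal N$ with $\|h-j\|_1\leq\Delta/2$. As $\int h=0$, the function $j_0=j-M\int j$ has $\|h-j_0\|_1\leq\Delta$ and $\|j_0\|_1\leq5\Delta$. The elements of $\mathcal N$ with zero integral form the tangent space to the Maxwellians at $M$. So some Maxwellian $\tilde M$ has $\|\tilde M-M-j_0\|_1\leq C\Delta^2$. Then $2\Delta\leq\|f-\tilde M\|_1\leq\Delta+C\Delta^2$, which is false for small $\Delta$.

Let $\zeta=\min\{r,1\}\leq r^\gamma$, and define $\mathcal A:L^1(\mathbb R^3)\to L^1(S)$ by
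\begin{equation}
\mathcal Ah=\zeta\,(hM_*+Mh_*-h'M_*'-M'h_*').
\end{equation}
Expanding $f=M+h$ gives
\begin{equation}
\label{expand}
2zw\geq\|\mathcal Ah\|_1-2\|h\|_1^2.
\end{equation}
It remains to prove that, for all $h\in L^1(\mathbb R^3)$,
\begin{equation}
\label{linear}
\|\mathcal Ah\|_1\geq c\operatorname{dist}_{L^1}(h,\mathcal N).
\end{equation}
Indeed, (\ref{transverse}), (\ref{expand}), (\ref{linear}) and $z\leq C$ give $Cw\geq c\Delta-32\Delta^2$, and hence (\ref{weight}).

The kernel of $\mathcal A$ is $\mathcal N$, by the classification of measurable collision invariants \cite[Sec.~3.1]{CIP}. We use the splitting of Hilbert and Grad (see \cite[Sec.~4.5]{DMV}), with an extra Maxwellian weight. Define the bounded map $T:L^1(S)\to L^1(\mathbb R^3)$ by $TG=\int M_*G\,dv_*\,dn$. The two gain terms agree under $n\to-n$, so
\begin{equation}
T\mathcal Ah=\beta h+K_1h-2K_2h.
\end{equation}
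Here $\beta(v)=\int\zeta M_*^2\,dv_*$ lies between two positive constants, and $K_ih=\int h(x)\,b^{i}_x\,dx$ for functions $b^i_x\in L^1(\mathbb R^3)$ described below. Such an operator is compact if $x\mapsto b^i_x$ is continuous in $L^1$ and tends to zero at infinity, because the closed absolutely convex hull of a compact set is compact.

For $K_1$ we have $b^1_x(v)=M(x)\min\{|v-x|,1\}M(v)$, which has both properties. For $K_2$, apply $m$ and write $v=x$, $v_*=x+u$. Then $b^2_x$ is the image of the density
\begin{equation}
G_x(u,n)=\min\{|u|,1\}\,M(x+u)\,M\Big(x+\frac{u-|u|n}{2}\Big)
\end{equation}
under $(u,n)\mapsto x+(u+|u|n)/2$.

For fixed $n$, this map has Jacobian $(1+n\cdot u/|u|)/8$, which is nonzero almost everywhere. So it carries $L^1$ densities to $L^1$ densities without increasing the norm. The map $x\mapsto G_x$ is continuous in $L^1$, and translations are continuous in $L^1$. Hence $x\mapsto b^2_x$ is continuous.

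The mass of $G_x$ is at most the average, over $v_*$ distributed as $M$, of the mean of $M$ on a sphere of radius $|x-v_*|/2$. By the area bound used in (\ref{cap}), the mean of $M$ on a sphere tends to zero as its radius grows, uniformly in the center. So $\|b^2_x\|_1\to0$ as $|x|\to\infty$, and $K_2$ is compact.

If (\ref{linear}) failed, there would be a bounded sequence $h_l$ at distance one from $\mathcal N$ with $\mathcal Ah_l\to0$. Then $\beta h_l+(K_1-2K_2)h_l\to0$. By compactness, a subsequence of $h_l$ converges. Its limit lies in the kernel of $\mathcal A$ and is at distance one from $\mathcal N$, a contradiction. This proves (\ref{linear}) and completes the proof of Theorem 2. $\square$

\end{document}
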